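\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{What Multigrade Training Can Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multigrade deep learning (MGDL) builds a deep ReLU network by fitting one block at a time to the current residual and then freezing it. Zhang, Shen and Xu showed that blocks driving the error to zero exist. We determine what happens when the blocks are obtained by minimizing the loss. The original scheme with one-hidden-layer grades fails at every width, already for the target $e^{x_1}$. If $d+2$ neurons per layer are reserved to carry the input and the current output, training converges for every continuous target, and we characterize when it is efficient. Under weight decay, we give an exact formula for the worst limiting error over all initial predictors. From the zero start, a target $f$ is learned at polynomial cost under every input distribution if and only if each function $f-t$ has a one-sided approximation by a combination of blocks of polynomial norm. In both settings, unlimited greedy depth is worth at most one extra hidden layer. For one-hidden-layer grades, the learnable class lies strictly between networks with one and with two hidden layers. In particular, grade-wise gradient descent learns the median of $d$ numbers in polynomial time, while one-hidden-layer networks need exponential norm to reach constant accuracy.
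\end{abstract}

\noindent\textbf{Keywords}: Multigrade Deep Learning, Greedy Layer-wise Training, One-sided Approximation, Depth Separation

\medskip
\noindent\textbf{MSC codes}: 41A46, 41A65, 68Q32, 68T07.

\section{Introduction}\label{sec:intro}

Deep ReLU networks approximate many functions far more economically than shallow ones \cite{ES,Daniely}. Shallow networks are better understood as objects to be trained: with weight decay and enough neurons, fitting one hidden layer is a convex problem \cite{PE}. Multigrade deep learning (MGDL), introduced by Xu \cite{Xu}, aims at both advantages. At grade $k$ one chooses a shallow block $T_k$ and an affine map $g_k$, with all earlier choices frozen, and sets
\begin{equation}\label{eq:mgdl}
\Phi_k=\Phi_{k-1}+g_k\circ T_k\circ\cdots\circ T_1,\qquad R_k=f-\Phi_k .
\end{equation}
Training means choosing $(g_k,T_k)$ to make the residual $R_k$ as small as possible.

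Zhang, Shen and Xu \cite{ZSX} ask whether such training drives the error to zero. They prove that good grades exist: for every $f\in C([0,1]^d)$ there are one-hidden-layer ReLU blocks of width $5d+1$ whose residuals decrease to zero uniformly. As they stress, these blocks are constructed and not trained. Two questions therefore remain. Does grade-wise training converge? If it does, how much of the power of depth does it obtain?

The answer to the first question is negative for the scheme as stated. For $f(x)=e^{x_1}$, and at every width, each nearly optimal first grade maps a set of positive measure to a single point. No later grade can undo this (Theorem~\ref{thm:plain}). The answer becomes positive when every layer carries the input $x$ and the current output $\Phi_{k-1}(x)$. One trained neuron per grade is then enough, and it may be trained by gradient descent from a random initialization (Theorem~\ref{thm:gd}).

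Our main results answer the second question for the repaired scheme. Its behavior is governed by the inequality
\begin{equation}\label{eq:onesided}
\bigl(f(x)-t\bigr)\bigl(f(x)-t-A_t(x)\bigr)\le\eps\qquad\text{for all }x,
\end{equation}
where $t$ is a level and $A_t$ is a linear combination of blocks. The function $A_t$ must essentially reach the residual $f-t$, but it may overshoot by any amount. Training is efficient under every input distribution if and only if \eqref{eq:onesided} can be solved with polynomial norm at every level (Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}). For a fixed distribution, an averaged form of \eqref{eq:onesided} gives the worst limiting error exactly (Theorem~\ref{thm:exact}).

This places MGDL in the depth hierarchy. Let $\mathsf N_L$ be the class of targets approximable by polynomial-size networks with $L$ hidden layers. Let $\mathsf G_L$ be the class learned at polynomial cost with $L$ hidden layers per grade. Theorem~\ref{thm:depth} shows that
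\[
\mathsf N_L\subseteq\mathsf G_L\subseteq\mathsf N_{L+1}\quad\text{for every }L,
\qquad
\mathsf N_1\subsetneq\mathsf G_1\subsetneq\mathsf N_2 ,
\]
and both gaps for $L=1$ are exponential.

Section~\ref{sec:results} states and interprets these results and compares them with earlier work. Section~\ref{sec:gd} treats gradient descent. Sections~\ref{sec:plain} and~\ref{sec:exact} prove Theorems~\ref{thm:plain} and~\ref{thm:exact}. Section~\ref{sec:main} derives Theorems~\ref{thm:main} and~\ref{thm:gd} from a residual inequality, which is established in Section~\ref{sec:key}. Section~\ref{sec:depth} proves Theorem~\ref{thm:depth}, and Section~\ref{sec:conclusion} lists open questions.

\section{Trained residual refinement}\label{sec:results}

Section~\ref{sec:scheme} describes the failure of the original scheme and its repair. Section~\ref{sec:statements} gives the characterization, Section~\ref{sec:meaning} explains it, and Section~\ref{sec:related} discusses related work.

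\subsection{Grade-wise optimization}\label{sec:scheme}

We write $\sigma(s)=\max\{s,0\}$. The set $X\subseteq[0,1]^d$ is compact, and $\mu$ is a Borel probability measure on $X$, for instance the empirical measure of a data set. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\ip{\cdot}{\cdot}$, and $\E_\mu$ is the integral. The Euclidean norm is $|\cdot|$, and $\|\nu\|$ is the total variation of a signed measure. The letter $C$ denotes absolute constants.

\begin{theorem}\label{thm:plain}
Let $\varphi\in C^1([0,1])$ be increasing and strictly convex, let $f_0(x)=\varphi(x_1)$, and let $\mu$ be Lebesgue measure on $[0,1]^d$. For every width $N$ there is $\zeta>0$ with the following property. Suppose $\|f-f_0\|_\mu\le\zeta$. Let $T_1(x)=\sigma(Wx+b)\in\R^N$ and an affine map $g_1$ minimize $\|f-g_1\circ T_1\|_\mu$ up to an additive error $\zeta$. Then
\[
\|f-G\circ T_1\|_\mu\ge\zeta\qquad\text{for every Borel function }G:\R^N\to\R .
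\]
In particular, $\|R_k\|_\mu\ge\zeta$ for all $k$ in \eqref{eq:mgdl}, whatever the later grades are.
\end{theorem}

From now on $f:X\to[0,1]$ is continuous, and each layer has access to $x$ and to the current output. Fix a block width $N$ and a block depth $L$. Put $u_0=0\in\R^N$ and, unless another start is specified, $\Phi_0=0$. Grade $k$ computes
\begin{equation}\label{eq:scheme}
\begin{gathered}
v^0=u_{k-1},\qquad v^j=\sigma\bigl(W_j(x,\Phi_{k-1},1,v^{j-1})\bigr)\in\R^N\quad(1\le j\le L),\\
u_k=v^L,\qquad \Phi_k=\Phi_{k-1}+c_0+c\cdot u_k .
\end{gathered}
\end{equation}
This is an ordinary ReLU network of the form \eqref{eq:mgdl} and of width $N+d+2$. The $d+2$ reserved neurons hold $\sigma(x)=x$ and $\sigma(\pm\Phi_{k-1})$, and $\Phi_k$ is an affine function of the last layer. For $N=L=1$ it lies in the class of networks used in \cite{ZSX}.

With $\theta=(W_1,\dots,W_L,c)$ and weight decay $\lambda\ge0$, the objective at grade $k$ is
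\[
J_k(\theta,c_0)=\|R_{k-1}-c_0-c\cdot u_k\|_\mu^2+\lambda|\theta|^2 .
\]
A \emph{run with tolerance $\eta\ge0$} chooses parameters with
$J_k\le\min\{\|R_{k-1}\|_\mu^2,\ \inf J_k+\eta\}$ at every grade. Its errors are therefore nonincreasing. The run is \emph{exact} if $\eta=0$. Exact runs exist whenever $\lambda>0$, since $J_k$ is then continuous and coercive.

\subsection{The limiting error and efficient learnability}\label{sec:statements}

We first fix $\mu$, take $L=1$, and allow any initial predictor $\Phi_0$. Let $\mathbb B$ be the closed unit ball of $\R^{d+2}$. Consider one-hidden-layer networks in $(x,y)\in X\times\R$,
\begin{equation}\label{eq:A}
A(x,y)=c_0+\int_{\mathbb B}\sigma\bigl(w\cdot(x,y,1)\bigr)\,d\nu(w),
\end{equation}
and let $\|A\|_{\mathrm{var}}$ be the least $\|\nu\|$ in such a representation. Define
\[
e_A(x)=\sup_{y\in\R}\bigl(f(x)-y\bigr)\bigl(f(x)-y-A(x,y)\bigr)\ge0,
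\qquad
K_\mu(f,\lambda)=\inf_A\bigl\{\lambda\|A\|_{\mathrm{var}}+\E_\mu e_A\bigr\}.
\]

\begin{theorem}\label{thm:exact}
Let $L=1$, $N\ge1$ and $\lambda>0$, and let $\mu$ have no atoms. Then
\[
\sup\ \lim_{k\to\infty}\|R_k\|_\mu^2=K_\mu(f,\lambda),
\]
where the supremum is over all $\Phi_0\in L^2(\mu)$ and all exact runs starting from $\Phi_0$.
\end{theorem}

We now return to the zero start and allow blocks of any shape. Let $\calP_{N,L}$ be the set of \emph{normalized preactivations}
\[
a(x)=w\cdot(x,1,v^{L-1}),\qquad v^0=0,\qquad v^j=\sigma\bigl(W_j(x,1,v^{j-1})\bigr)\in\R^N,
\]
where $w$ and all rows of the $W_j$ have $\ell^1$ norm at most one. This set is compact and contains the constant $1$. On $[0,1]^d$, its elements take values in $[-1,1]$ and are $1$-Lipschitz in the maximum norm. Put
\[
\|A\|_{N,L}=\min\Bigl\{\|\nu\|:\ A=\int_{\calP_{N,L}}\sigma(a)\,d\nu(a)\ \text{ on }X\Bigr\}.
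\]
For $L=1$ this does not depend on $N$ and is the usual variation, or Barron, norm \cite{Barron,Bach}. The \emph{level complexity} of $f$ is
\[
\Lambda_{N,L}(f,\eps)=\sup_{t\in[0,1]}\ \inf\bigl\{\|A_t\|_{N,L}:\ A_t\text{ satisfies \eqref{eq:onesided} on }X\bigr\}.
\]
If $|f-A|\le\eps$ on $X$, then $A_t=A-t$ satisfies \eqref{eq:onesided}, so
\begin{equation}\label{eq:trivial}
\Lambda_{N,L}(f,\eps)\le\|A\|_{N,L}+1 .
\end{equation}
By the universal approximation theorem \cite{LLPS}, the level complexity is finite for every $\eps>0$.

\begin{theorem}\label{thm:main}
Let $N,L\ge1$ and $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item For every $\mu$, every run with weight decay $\lambda$ and tolerance $\eta$ satisfies
\[
\|R_k\|_\mu^2\le\eps+C\bigl(1+\Lambda_{N,L}(f,\eps)\bigr)\Bigl(\frac1k+NL\lambda+\eta\Bigr)^{1/8}.
\]
If $\lambda$ and $\eta$ vary with the grade and tend to zero, then $\|R_k\|_\mu\to0$.
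\item Let $0<\lambda\le1$ and suppose that
\[
\Lambda_{N,L}(f,\eps)>3(d+N+2)^{L/2}\lambda^{-(L+1)/2}.
\]
Then there is a finite data set, with empirical measure $\mu$, on which every exact run satisfies $\|R_k\|_\mu^2>\eps/2$ for all $k$.
\end{enumerate}
\end{theorem}

The two parts match up to polynomial factors. To state this, fix $L$ and consider sequences of targets $f_d:X_d\to[0,1]$. Below, ``polynomial'' means bounded by a polynomial in $d/\eps$, for all $d$ and all $\eps\in(0,1)$.
\begin{itemize}
\item The sequence belongs to $\mathsf G_L$ if there are polynomial $N$, $k$ and $1/\lambda\ge1$ such that $\|R_k\|_\mu^2\le\eps$ for every $\mu$ and every exact run.
\item It belongs to $\mathsf N_L$ if $f_d$ is uniformly within $\eps$ of a ReLU network with $L$ hidden layers, polynomial width, and weights of polynomial magnitude.
\end{itemize}

\begin{corollary}\label{cor:iff}
A sequence $(f_d)$ belongs to $\mathsf G_L$ if and only if $\Lambda_{N,L}(f_d,\eps)$ is polynomial for some polynomial $N$. For $L=1$ one may always take $N=1$.
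\end{corollary}

\begin{proof}
For sufficiency, apply Theorem~\ref{thm:main}(i) with $\eps/2$. For necessity, take $N$ and $\lambda$ that achieve squared error $\eps/2$ and apply Theorem~\ref{thm:main}(ii).
\end{proof}

The next theorem measures what greedy depth is worth. For odd $d$, let $\med(x)$ be the median of the coordinates of $x\in[0,1]^d$. For even $d$, ignore the last coordinate.

\begin{theorem}\label{thm:depth}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\mathsf N_L\subseteq\mathsf G_L\subseteq\mathsf N_{L+1}$ for every $L\ge1$.
\item For every $\mu$, every $\lambda\in(0,1]$ and every integer $m\ge1$, there is a network $F$ with two hidden layers, and with width and weights polynomial in $d$, $m$ and $1/\lambda$, such that
\[
\|f-F\|_\mu\le2K_\mu(f,\lambda)^{1/2}+4/m .
\]
\item The median belongs to $\mathsf G_1\setminus\mathsf N_1$. More precisely, there is $c>0$ such that, for every large $d$ and a suitable $\mu$ on $[0,1]^d$,
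\[
\|\med-A\|_\mu\ge1/20\qquad\text{whenever }\|A\|_{1,1}\le e^{cd}.
\]
\item With $m=\lfloor d/2\rfloor$, the functions $f_d(x)=\dist\bigl(\sum_{i\le m}\sigma(x_i+x_{m+i}-1),\,2\mathbb Z\bigr)$ on $[0,1]^d$ belong to $\mathsf N_2\setminus\mathsf G_1$. More precisely, $\Lambda_{1,1}(f_d,1/8)\ge2^{m/2-2}$ for $d\ge2$.
\end{enumerate}
\end{theorem}

The lower bounds in Theorems~\ref{thm:exact} and~\ref{thm:main} require $\lambda>0$. They concern guarantees that are uniform in the start or in the distribution, so a particular run under a particular distribution may do better. We have not optimized the exponents in Theorem~\ref{thm:main}.

\subsection{Understanding MGDL from one-sided approximation}\label{sec:meaning}

\subsubsection*{Why overshooting is free}
The construction in \cite{ZSX} uses corrections that never exceed the residual. Training has the opposite requirement. The output weights can always be scaled down, so a grade needs only a direction that correlates with the residual. Since the block sees $y=\Phi_{k-1}(x)$, it suffices to tell whether $y$ is too large or too small. The block thus has to check a proposed value of $f(x)$, and successive grades perform the search.

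\subsubsection*{Examples}
Checking can be much easier than computing. To compare $t$ with the median, one counts the coordinates on each side of $t$. If $f=P/Q$ with $Q\ge1$, then $A_t=P-tQ$ gives
\[
\Lambda_{N,L}(f,0)\le\|P\|_{N,L}+\|Q\|_{N,L}.
\]
If $f=\phi\circ h$ with $\phi$ nondecreasing and $M$-Lipschitz, then
\[
\Lambda_{N,L}(f,0)\le\max\{1,2M\|h\|_{N,L}\}.
\]
Indeed, take $A_t=\pm1$ when $f-t$ has constant sign, and otherwise $A_t=M(h-s)$ with $\phi(s)=t$ and $|s|\le\max|h|$. Theorem~\ref{thm:depth}(iv) shows that monotonicity of $\phi$ cannot be dropped.

\subsection{Related work}\label{sec:related}

\subsubsection*{Multigrade and greedy training}
The approximation theorems in \cite{ZSX,ZSX2} construct their grades. The second paper points out that frozen features may fail to separate inputs, and Theorem~\ref{thm:plain} shows that optimal training can force this to happen. Optimization within grades is studied in \cite{FX}. Layer-wise training goes back at least to cascade-correlation \cite{FL}; see \cite{BEO} for large-scale experiments and \cite{HALS} for guarantees under an assumed weak learning condition. Once $x$ and $\Phi_{k-1}$ are available, convergence alone is close to the classical theory of relaxed greedy approximation \cite{Jones,Barron}. That theory gives rates for targets that are near the Barron ball, which excludes the median.

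\subsubsection*{Boosting on level sets}
The closest ideas come from boosting. For binary targets, the duality behind Theorem~\ref{thm:main}(ii) is the familiar one between weak learning and margins \cite{Freund}. Kalai \cite{Kalai} learns monotone functions of additive models by splitting and merging level sets of a predictor. Small residual correlation on each level set is known as multicalibration \cite{HKRR}, and \cite{BGHKN} relates it to loss minimization over neural networks. Globus-Harris et al.\ \cite{GHKRS} give a weak learning condition that is necessary and sufficient for multicalibration to imply optimal prediction. Their algorithm solves a separate regression problem on each level set. We borrow this localization. What we add is that a single ReLU neuron, trained on the global loss, already enforces it. We also identify the learnable targets by an approximation quantity and locate them in the depth hierarchy.

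\subsubsection*{Depth separation}
Exponential separations between one and two hidden layers appear in \cite{ES,Daniely}, and at constant accuracy and Lipschitz constant in \cite{SRV}. See \cite{Safran} for higher depths. Separations attained by training are known for particular targets and distributions \cite{SL,RZG,DPZK}. Malach et al.\ \cite{MYSS} show that weak approximability by shallow networks is necessary for learning by gradient descent. Our condition, for grade-wise training, is both necessary and sufficient. Theorem~\ref{thm:depth}(iv) uses the inner product argument of \cite{HMPST}. Theorem~\ref{thm:depth}(iii) lifts a lower bound on polynomial degree, in the spirit of \cite{Sherstov}.

\section{MGDL by gradient descent}\label{sec:gd}

The positive result does not require global minimization. Let $L=1$ and $\lambda=0$, and fix a probability measure $\pi$ on $\calP_{1,1}$. Each grade proceeds as follows.
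\begin{itemize}
\item \textbf{Initialization.} Set $c_0=0$ and $c=0$. Give the $N$ neurons independent preactivations $\alpha a+\beta\Phi_{k-1}+\gamma$, where $a\sim\pi$ and, independently, $(\alpha,\beta,\gamma)$ is uniform in the unit $\ell^1$ ball $\Theta$ of $\R^3$.
\item \textbf{Training.} Take one gradient step on $J_k$ with step size $1/(10N)$. Then make any further updates that do not increase $J_k$, and freeze the grade.
\end{itemize}
Define $\Lambda_\pi(f,\eps)$ in the same way as $\Lambda_{1,1}(f,\eps)$, but with the norm
\[
\|A\|_\pi=\inf\Bigl\{|c_0|+\sup|q|:\ A=c_0+\int\sigma(a)\,q(a)\,d\pi(a)\Bigr\}\ge\|A\|_{1,1}.
\]

\begin{theorem}\label{thm:gd}
For every $\mu$, $N\ge1$ and $\eps>0$, this procedure satisfies
\[
\E\|R_k\|_\mu^2\le\eps+C\bigl(1+\Lambda_\pi(f,\eps)\bigr)k^{-1/20},
\]
where $\E$ averages over the initializations. If $\pi$ has full support, then $\|R_k\|_\mu\to0$ almost surely.
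\end{theorem}

\begin{proposition}\label{prop:median}
Let $d$ be odd. Let $\pi$ be the law of $a(x)=(x_i-b)/3$, where $i\in\{1,\dots,d\}$ and $b\in[-1,2]$ are independent and uniform. For $0<\eps<1$,
\[
\Lambda_{1,1}(\med,\eps)\le\Lambda_\pi(\med,\eps)\le19(d+1)^3\eps^{-2}.
\]
\end{proposition}

\begin{proof}
Put $\delta=\eps/(d+1)$, $S(s)=\sign(s)\bigl(1-\sigma(1-|s|)^2\bigr)$ and $A_t(x)=\sum_iS((x_i-t)/\delta)$. If $\med(x)\ge t+\delta$, a majority of the terms equal $1$, so $A_t(x)\ge1$. Likewise $A_t(x)\le-1$ if $\med(x)\le t-\delta$. In both cases the left side of \eqref{eq:onesided} is nonpositive. Otherwise it is at most $\delta(\delta+d)\le\eps$. Finally, $|S''|\le2$ and
\[
S\Bigl(\frac{x_i-t}{\delta}\Bigr)=-1+\int_{-1}^2\delta^{-2}S''\Bigl(\frac{b-t}{\delta}\Bigr)\sigma(x_i-b)\,db ,
\]
so $\|A_t\|_\pi\le d+18d\delta^{-2}$.
\end{proof}

Thus a network of width $d+3$, trained with one gradient step per grade, fits the median on any data set to expected squared error $\eps$ with polynomially many arithmetic operations. The trained network has polynomial size and hence polynomial pseudo-dimension \cite{BHLM}. Standard uniform convergence then transfers the guarantee from polynomially many independent samples to the population, once the output is clipped to $[0,1]$.

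\section{Proof of Theorem~\ref{thm:plain}}\label{sec:plain}

\subsection{Proof strategy}

A good approximation of a convex function must spend every neuron on a convex kink. If the target is also increasing, all neurons must face right, so they all vanish near the left endpoint.

Let $\calS_N$ be the set of networks $c_0+\sum_{i\le N}c_i\sigma(w_is+b_i)$ on $[0,1]$. Write $E(g)=\int_0^1(\varphi-g)^2$ and $E_N=\inf_{\calS_N}E$. We will prove the following statement and then apply it on lines.

\begin{lemma}\label{lem:dead}
There is $\zeta_0>0$ such that, in every network $g\in\calS_N$ with $E(g)\le E_N+\zeta_0$, all $N$ neurons vanish on $[0,\zeta_0]$.
\end{lemma}

\subsection{Preliminaries}

A \emph{secant} is a line through two points of the graph of $\varphi$, or a tangent to it. Secants have nonnegative slopes and form a compact family. The maximum of a constant and $N$ secants belongs to $\calS_N$, because on $\R$ it has at most $N$ kinks and is constant near $-\infty$.

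\begin{lemma}\label{lem:secant}
Let $g$ be concave and piecewise affine on a closed interval $I\subseteq[0,1]$. There is a secant $\ell$ with $|\varphi-\ell|\le|\varphi-g|$ on $I$ and $\ell\le\varphi$ outside $I$.
\end{lemma}

\begin{proof}
The function $\varphi-g$ is convex on $I$. If $\{\varphi<g\}$ is nonempty, it is an interval with endpoints $a<b$. Let $\ell$ be the secant at $a$ and $b$. Then $\varphi\le\ell\le g$ on $[a,b]$, and $\ell\le\varphi$ elsewhere. If $I$ extends beyond $b$, the concave function $g-\ell$ is nonnegative at $a$ and zero at $b$, so $g\le\ell$ beyond $b$. The other side is symmetric.

If $g\le\varphi$ on $I$, let $a$ minimize $\varphi-g$ and let $\ell$ be the tangent at $a$. In each direction pointing into $I$, the derivative of $g$ at $a$ is at most that of $\varphi$. Concavity gives $g\le\ell\le\varphi$ on $I$.
\end{proof}

These lines can be glued. If intervals $I_j$ tile $[0,1]$ and $\ell_j\le\varphi$ outside $I_j$, then $\ell_j\le\max_i\ell_i\le\max\{\ell_j,\varphi\}$ on $I_j$. Hence
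\begin{equation}\label{eq:glue}
\bigl|\varphi-\max_i\ell_i\bigr|\le|\varphi-\ell_j|\quad\text{on }I_j .
\end{equation}

\subsection{Main argument}

\begin{proof}[Proof of Lemma~\ref{lem:dead}]
Let $g^*$ minimize $E$ among maxima of $N$ secants, and put $E^*=E(g^*)$. Call a kink \emph{convex} if the slope increases there. A continuous piecewise affine function $g$ with at most $N-1$ convex kinks is concave on each of at most $N$ intervals. By Lemma~\ref{lem:secant} and \eqref{eq:glue},
\begin{equation}\label{eq:few}
E(g)\ge E^*\quad\text{if $g$ has at most $N-1$ convex kinks in }(0,1).
\end{equation}

\noindent\emph{Step 1: $E_N<E^*$.} Let $[0,t]$ be the first affine piece of $g^*$. If $t<1$, then $g^*=\tilde g+c\,\sigma(t-s)$, where $c>0$ and $\tilde g$ has one kink fewer. By \eqref{eq:few}, varying $c$ and $t$ cannot lower $E$. Differentiating in these two parameters shows that $\varphi-g^*$ is orthogonal to all affine functions on $[0,t]$. If $t=1$, the same follows by adding affine functions to $g^*$. The strictly convex function $\varphi-g^*$ therefore changes sign twice in $(0,t)$, so $g^*(0)<\varphi(0)$. Since $\varphi\ge\varphi(0)$, the function $\max\{g^*,\varphi(0)\}\in\calS_N$ has strictly smaller error than $g^*$.

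\medskip
\noindent\emph{Step 2: limits of near-minimizers.} Suppose the lemma is false. Take $g_n\in\calS_N$ with $E(g_n)\to E_N$ whose neurons do not all vanish on $[0,1/n]$. By Step 1 and \eqref{eq:few}, for large $n$ the network $g_n$ has $N$ convex kinks. After rescaling and reordering its neurons,
\[
g_n(s)=c_{0,n}+\sum_{i=1}^Nc_{i,n}\,\sigma\bigl(\omega_i(s-t_{i,n})\bigr),\qquad c_{i,n}>0\ \ (i\ge1),\quad 0<t_{1,n}<\dots<t_{N,n}<1 .
\]
Passing to a subsequence, we may assume that the signs $\omega_i\in\{\pm1\}$ do not depend on $n$ and that $t_{i,n}\to t_i$. The $g_n$ are convex and bounded in $L^2$, so we may also assume that they converge locally uniformly on $(0,1)$ to some $g$.

The limit $g$ is affine between the $t_i$, and $E(g)\le E_N<E^*$ by Fatou's lemma. By \eqref{eq:few} it has $N$ convex kinks. Hence $0<t_1<\dots<t_N<1$, and the slope jumps $c_{i,n}$ converge to numbers $c_i>0$. The slope of $g$ on $[0,t_1]$ is $-\sum_{i:\,\omega_i=-1}c_i$.

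\medskip
\noindent\emph{Step 3: all neurons face right.} If some $\omega_i=-1$, then $g$ strictly decreases on $[0,t_1]$ while $\varphi$ increases. Let $s_0$ minimize $|\varphi-g|$ on this interval and put $\ell_0\equiv\varphi(s_0)$. Then $|\varphi-\ell_0|<|\varphi-g|$ on $[0,t_1]\setminus\{s_0\}$, and $\ell_0\le\varphi$ on $[t_1,1]$. Apply Lemma~\ref{lem:secant} on the other $N$ pieces of $g$. By \eqref{eq:glue}, the maximum of the resulting $N+1$ lines is an element of $\calS_N$ with error less than $E(g)\le E_N$, which is impossible.

So all $\omega_i=1$. For large $n$, all neurons of $g_n$ then vanish on $[0,t_1/2]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
The hypotheses give $\|f_0-g_1\circ T_1\|_\mu\le\sqrt{E_N}+3\zeta$. For small $\zeta$, the square of the right side is at most $E_N+\zeta_0/2$. On each line parallel to the $x_1$-axis, $g_1\circ T_1$ is a network in $\calS_N$ and has squared error at least $E_N$. By Markov's inequality, at least half of these lines have squared error at most $E_N+\zeta_0$. On those lines, Lemma~\ref{lem:dead} gives $T_1=0$ for $x_1\le\zeta_0$. Thus
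\[
\|f_0-G\circ T_1\|_\mu^2\ge\frac12\min_{c\in\R}\int_0^{\zeta_0}(\varphi-c)^2=:\zeta_1^2>0 .
\]
It remains to require $\zeta\le\zeta_1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

\subsection{Proof strategy}

For $\Phi\in L^2(\mu)$ and $R=f-\Phi$, define
\[
D_\Phi(w)=\ip{R}{\sigma(w\cdot(x,\Phi,1))},\qquad
z(\Phi)=\bigl(\|R\|_\mu^2,\ \E_\mu R,\ D_\Phi\bigr)\in\R^2\times C(\mathbb B).
\]
The map $z$ is Lipschitz on bounded subsets of $L^2(\mu)$. Training makes progress until $\E_\mu R=0$ and $\|D_\Phi\|_\infty\le\lambda$. Maximizing the error under these constraints is not a convex problem in $\Phi$. However, the range of $z$ has convex closure, and the dual problem is the one defining $K_\mu$.

\subsection{Main argument}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Stage I: The upper bound.} Along an exact run the errors are nonincreasing, so $\Delta_k=\|R_k\|_\mu^2-\|R_{k+1}\|_\mu^2\to0$. Also, the neurons $g=\sigma(w\cdot(x,\Phi_k,1))$ with $w\in\mathbb B$ have norms bounded by some $M$ independent of $k$.

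Comparison with a constant correction gives $\Delta_k\ge(\E_\mu R_k)^2$. The correction $cg$ can be realized with $|\theta|^2\le2|c|$, by using hidden weight $\sqrt{|c|}\,w$. Hence
\[
\Delta_k\ge\sup_{c\ge0}\bigl\{2c(\|D_{\Phi_k}\|_\infty-\lambda)-c^2M^2\bigr\}.
\]
It follows that $\E_\mu R_k\to0$ and $\limsup_k\|D_{\Phi_k}\|_\infty\le\lambda$. For every $A$ as in \eqref{eq:A},
\[
\|R_k\|_\mu^2\le\E_\mu e_A+\ip{R_k}{A(\cdot,\Phi_k)}
\le\E_\mu e_A+|c_0\E_\mu R_k|+\|\nu\|\,\|D_{\Phi_k}\|_\infty .
\]
Therefore $\lim_k\|R_k\|_\mu^2\le K_\mu(f,\lambda)$.

\medskip
\noindent\textbf{Stage II: Predictors at which training stops.} Suppose $\E_\mu R_0=0$ and $\|D_{\Phi_0}\|_\infty<\lambda$. If $w_i$ are the rows of $W_1$, then $2\sum_{i\ge1}|c_i||w_i|\le|\theta|^2$. Thus
\[
J_1(\theta,c_0)\ge\|R_0\|_\mu^2+(\lambda-\|D_{\Phi_0}\|_\infty)|\theta|^2 .
\]
The only minimizer is $\theta=0$, $c_0=0$. Then $u_1=0$ and $\Phi_1=\Phi_0$, and the same happens at all later grades. It now suffices to prove $K_\mu(f,\lambda)\le S$, where
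\[
S=\sup\bigl\{\|R\|_\mu^2:\ \E_\mu R=0,\ \|D_\Phi\|_\infty<\lambda\bigr\}.
\]

\noindent\textbf{Stage III: Duality.} Let $Z$ be the closure of the range of $z$. We claim that $Z$ is convex. Take continuous $\Phi$ and $\Phi'$, and partition $X$ into Borel sets of small diameter. Since $\mu$ has no atoms, each set splits into two parts of equal measure. Use $\Phi$ on one part and $\Phi'$ on the other. The integrands defining $z(\Phi)$ and $z(\Phi')$ are equicontinuous in $x$. Hence the image of the spliced function tends to $(z(\Phi)+z(\Phi'))/2$ as the diameters tend to zero. Continuous functions are dense in $L^2(\mu)$, and the claim follows.

If $\|D_\Phi\|_\infty<\lambda$, then
\[
\|R\|_\mu^2=\ip Rf-\ip R{\sigma(\Phi)}+\ip R{\sigma(-\Phi)}\le\|R\|_\mu+2\lambda .
\]
Such $\Phi$ thus form a bounded set. Replacing one of them by $\Phi+\E_\mu R$ centers the residual and moves $z(\Phi)$ by $O(|\E_\mu R|)$. Fix $S'>S$ and $\lambda'\in(0,\lambda)$. It follows that, for small $\vartheta>0$, the set $Z$ is disjoint from the open convex set
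\[
O=(S',\infty)\times(-\vartheta,\vartheta)\times\{D:\|D\|_\infty<\lambda'\}.
\]
By the Hahn--Banach theorem there is a nonzero triple $(p,c_0,\nu)$, with $p\ge0$, such that for all $\Phi$,
\[
p\|R\|_\mu^2-c_0\E_\mu R-\int D_\Phi\,d\nu\le pS'-|c_0|\vartheta-\lambda'\|\nu\| .
\]
The left side vanishes at $\Phi=f$, so $p>0$, and we may take $p=1$. With $A$ given by \eqref{eq:A},
\[
\E_\mu\bigl[R\,(R-A(\cdot,\Phi))\bigr]\le S'-\lambda'\|\nu\|\qquad\text{for all }\Phi\in L^2(\mu).
\]
Let $\Phi(x)$ maximize the integrand among the first $n$ rational numbers, and let $n\to\infty$. Monotone convergence gives $\E_\mu e_A+\lambda'\|\nu\|\le S'$. Since $e_A\ge0$, we obtain $K_\mu(f,\lambda)\le(\lambda/\lambda')S'$. Finally, let $S'\downarrow S$ and $\lambda'\uparrow\lambda$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:gd}}\label{sec:main}

\subsection{Proof strategy}

Among $k$ grades, some grade gains at most $1/k$. At that grade the residual is nearly orthogonal to every available neuron. For $\Phi\in L^2(\mu)$, $R=f-\Phi$ and $a\in\calP_{N,L}$, we measure this by
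\[
\tau(a)=\max_{(\alpha,\beta,\gamma)\in\Theta}\bigl|\ip R{\sigma(\alpha a+\beta\Phi+\gamma)}\bigr| .
\]
Note that $\tau(1)\le\tau(a)$ for every $a$. The technical core of the paper converts near-orthogonality into a small error.

\begin{theorem}\label{thm:key}
Let $\|R\|_\mu\le1$, $B\ge1$, $\eps>0$ and $\tau_0\ge\tau(1)$. Suppose that for each $t\in[0,1]$ some $A_t=\int\sigma(a)\,d\nu_t(a)$ satisfies \eqref{eq:onesided}, with
\[
\|\nu_t\|\le B\qquad\text{and}\qquad\int\tau(a)\,d|\nu_t|(a)\le B\tau_0 .
\]
Then $\|R\|_\mu^2\le\eps+CB\tau_0^{1/4}$.
\end{theorem}

This theorem is proved in Section~\ref{sec:key}. For the converse, Theorem~\ref{thm:main}(ii), we use duality to find a distribution under which no block is worth its penalty.

\subsection{Main argument}

Write $\Delta_j=\|R_j\|_\mu^2-\|R_{j+1}\|_\mu^2$. From the zero start we have $\|R_j\|_\mu\le1$, $\|\Phi_j\|_\mu\le2$ and $\sum_j\Delta_j\le1$. In particular, each neuron $\sigma(\alpha a+\beta\Phi_j+\gamma)$ with $(\alpha,\beta,\gamma)\in\Theta$ has norm at most $2$.

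\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Choose $0\le j<k$ with $\Delta_j\le1/k$. Let $g=\sigma(\alpha a+\beta\Phi_j+\gamma)$ be as above and put $D=\ip{R_j}g$. Grade $j+1$ can realize the correction $(D/4)g$ with $|\theta|^2\le N(L-1)+1+1/4\le2NL$. This correction lowers the squared error by at least $D^2/4$. Therefore
\[
D^2/4\le\Delta_j+2NL\lambda+\eta .
\]
So $\tau(a)\le\tau_0:=2(1/k+2NL\lambda+\eta)^{1/2}$ for all $a$, where $\tau$ refers to $\Phi_j$. Apply Theorem~\ref{thm:key} with $B=1+\Lambda_{N,L}(f,\eps)$, and use $\|R_k\|_\mu\le\|R_j\|_\mu$.

If $\lambda$ and $\eta$ tend to zero, the same argument applies at every large $j$ with $\tau_0\to0$, because $\Delta_j\to0$. Thus $\lim_j\|R_j\|_\mu^2\le\eps$ for every $\eps>0$.

\medskip
(ii) Put $n=d+N+2$ and $B=3n^{L/2}\lambda^{-(L+1)/2}$. By hypothesis there is $t\in[0,1]$ for which the convex set
\[
\bigl\{(f-t)(f-t-A):\ \|A\|_{N,L}\le B\bigr\}\subseteq C(X)
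\]
is disjoint from the open convex set $\{h:\max h<\eps\}$. A separating functional is a positive measure, since the second set is stable under subtracting nonnegative functions. Normalize it to a probability measure $\mu$. Taking $A=\pm B\sigma(a)$ gives
\[
\E_\mu(f-t)^2\ge\eps+B\kappa,\qquad\text{where }\kappa=\max_{a\in\calP_{N,L}}|\ip{f-t}{\sigma(a)}| .
\]
Hence $\kappa\le1/B$ and $|\E_\mu f-t|\le\kappa$. It follows that $\Var_\mu f\ge\eps+B\kappa-\kappa^2\ge\eps$ and $|\Cov_\mu(f,\sigma(a))|\le2/B$. Empirical measures, with repeated points allowed, are weakly dense, and $\calP_{N,L}$ is equicontinuous. We may therefore replace $\mu$ by an empirical measure with
\begin{equation}\label{eq:hard}
\Var_\mu f>\eps/2,\qquad\kappa':=\max_a|\Cov_\mu(f,\sigma(a))|<3/B .
\end{equation}

Suppose that $u_{k-1}=0$ and that $\Phi_{k-1}$ is a constant in $[0,1]$, as is the case for $k=1$. Every minimizer of $J_k$ has $|\theta|^2\le1/\lambda$. Absorb $\Phi_{k-1}$ into the biases. Each row $w$ of each $W_j$ then has $\ell^1$ norm at most $\sqrt n\,|w|\le r:=\sqrt{n/\lambda}$. Since $r\ge1$, the vectors $r^{-j}v^j$ are the layers of a normalized block. If $w_i$ are the rows of $W_L$, we obtain
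\[
\|c\cdot u_k\|_{N,L}\le r^{L-1}\sqrt n\sum_{i=1}^N|c_i||w_i|\le\tfrac12r^{L-1}\sqrt n\,|\theta|^2=\tfrac16B\lambda|\theta|^2 .
\]
Consequently,
\[
J_k\ge\Var_\mu f-2\Cov_\mu(f,c\cdot u_k)+\lambda|\theta|^2\ge\Var_\mu f+(1-B\kappa'/3)\lambda|\theta|^2 .
\]
The value $\Var_\mu f$ is attained with $\theta=0$, so \eqref{eq:hard} forces $\theta=0$. Thus $u_k=0$ and $\Phi_k\equiv\E_\mu f$. By induction, $\|R_k\|_\mu^2=\Var_\mu f>\eps/2$ for all $k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Condition on the first $j$ grades. Let $g_1,\dots,g_N$ be the new neurons and put $b=(\E_\mu R_j,\ip{R_j}{g_1},\dots,\ip{R_j}{g_N})$. Since $c=0$, the gradient step leaves the hidden weights unchanged and sets $(c_0,c)=b/(5N)$. Using $1+\sum_i\|g_i\|_\mu^2\le5N$, we get
\[
\Delta_j\ge\frac{2|b|^2}{5N}-\frac{5N|b|^2}{(5N)^2}=\frac{|b|^2}{5N}.
\]
For fixed $a$, the function $D(\alpha,\beta,\gamma)=\ip{R_j}{\sigma(\alpha a+\beta\Phi_j+\gamma)}$ is $2$-Lipschitz in the $\ell^1$ norm. Let $|D|$ attain its maximum $\tau(a)\le2$ at $\xi\in\Theta$, and put $s=\tau(a)/8$. The set $(1-s)\xi+s\Theta\subseteq\Theta$ has relative volume $s^3$, and $|D|\ge\tau(a)/2$ on it. So the mean of $D^2$ over $\Theta$ is at least $\tau(a)^5/2048$.

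Put $\bar\tau_j=\int\tau(a)\,d\pi(a)$. Jensen's inequality gives $\E\bar\tau_j^5\le C\,\E\Delta_j$, which is at most $C/k$ for some $j<k$. The measures $\nu_t=c_0\delta_1+q\pi$ in the definition of $\Lambda_\pi$ satisfy the hypotheses of Theorem~\ref{thm:key} with $\tau_0=\bar\tau_j$ and $B=1+\Lambda_\pi(f,\eps)$. Hence
\[
\E\|R_k\|_\mu^2\le\eps+CB\,\E\bar\tau_j^{1/4}\le\eps+CBk^{-1/20}.
\]
If $\pi$ has full support, each $\sigma(a)$ is a uniform limit of its $\pi$-averages over small neighborhoods of $a$. As in \eqref{eq:trivial}, $\Lambda_\pi(f,\eps)$ is then finite for all $\eps>0$. The errors tend to zero in mean, and therefore almost surely, since they are monotone.
\end{proof}

\section{Proof of Theorem~\ref{thm:key}}\label{sec:key}

\subsection{Proof strategy}

We would like to test $R$ against $A_t$ on the set where $\Phi\approx t$, and then sum over $t$. This requires products of $\sigma(a)$ with cutoff functions of $\Phi$, which a single neuron cannot compute. Such a product, however, depends only on the two variables $a$ and $\Phi$. A Fourier expansion in these variables reduces it to neurons, with a loss independent of $d$.

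\subsection{Preliminaries}

Put $p_1(\xi)=\frac1{2\pi}\bigl(\frac{\sin(\xi/2)}{\xi/2}\bigr)^2$ and $p_2(\omega)=\frac1{2\pi}\bigl(\frac{\sin(\omega/2)}{\omega/2}\bigr)^4$. The function $p_1$ is a probability density whose Fourier transform is the hat function $\sigma(1-|s|)$. Thus
\begin{equation}\label{eq:fourier}
\sigma(a)=\int_\R e^{i\xi(a-1)}p_1(\xi)\,d\xi\qquad\text{for }|a|\le1 .
\end{equation}
The function $\psi(s)=\int e^{i\omega s}p_2(\omega)\,d\omega$ is the centered cubic B-spline. It is nonnegative, vanishes outside $[-2,2]$, and satisfies $\sum_{j\in\mathbb Z}\psi(s-j)=1$. We will also use $p_1(\xi)\le\xi^{-2}$ and $\int(1+\omega^2)p_2<\infty$.

Let $\rho=\dist(\Phi,[0,1])$. Since $0\le f\le1$, the residual is negative where $\Phi>1$ and positive where $\Phi<0$. Hence
\begin{equation}\label{eq:barrier}
\E_\mu\bigl[|R|\rho\bigr]=\ip R{\sigma(-\Phi)}-\ip R{\sigma(\Phi-1)}\le3\tau(1).
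\end{equation}

\begin{lemma}\label{lem:local}
Let $\|R\|_\mu\le1$. For $a\in\calP_{N,L}$, $t\in\R$ and $0<\delta\le1$,
\[
\bigl|\ip R{\psi\bigl((\Phi-t)/\delta\bigr)\sigma(a)}\bigr|\le C\bigl(\sqrt{\tau(a)}+\tau(a)\delta^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(a)$. We first show that, for all real $\xi$, $\omega$ and $\phi$,
\begin{equation}\label{eq:cos}
|\ip R{\cos(\xi a+\omega\Phi+\phi)}|\le4\tau(1+|\xi|+|\omega|)^2 .
\end{equation}
We may assume $\Omega=|\xi|+|\omega|>0$. Put $s=(\xi a+\omega\Phi)/\Omega$, so that $|s|\le1+\rho$. Define
\[
h(y)=\cos(\Omega y+\phi),\qquad
\tilde h(y)=h(-1)+h'(-1)\sigma(y+1)+\int_{-1}^1h''(b)\sigma(y-b)\,db .
\]
Since $|\E_\mu R|\le\tau$ and $|\ip R{\sigma(s-b)}|\le2\tau$ for $|b|\le1$, we have
\[
|\ip R{\tilde h(s)}|\le\tau(1+2\Omega+4\Omega^2).
\]
The functions $h$ and $\tilde h$ are $\Omega$-Lipschitz and agree on $[-1,1]$, so $|h(s)-\tilde h(s)|\le2\Omega\rho$. By \eqref{eq:barrier}, their difference contributes at most $6\Omega\tau$. This proves \eqref{eq:cos}.

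Next, \eqref{eq:fourier} and the definition of $\psi$ give
\[
\psi\Bigl(\frac{\Phi-t}\delta\Bigr)\sigma(a)=\iint\cos\Bigl(\xi(a-1)+\omega\frac{\Phi-t}\delta\Bigr)p_1(\xi)p_2(\omega)\,d\xi\,d\omega .
\]
The inner product of $R$ with this cosine has absolute value at most $1$. By \eqref{eq:cos}, it is therefore bounded by
\[
\min\{1,12\tau\xi^2\}+12\tau(1+\omega^2\delta^{-2}).
\]
The first term integrates to at most $C\int\min\{\xi^{-2},12\tau\}\,d\xi\le C\sqrt\tau$. The second integrates to at most $C\tau\delta^{-2}$.
\end{proof}

\subsection{Main argument}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
The claim is trivial for $\tau_0>1$, and the case $\tau_0=0$ follows by a limit. So let $0<\tau_0\le1$ and put $\delta=\tau_0^{1/4}$.

Extend the family by the constants $A_t=1-t$ for $-3\le t<0$ and $A_t=-t$ for $1<t\le4$. These satisfy \eqref{eq:onesided}, because $0\le f\le1$. They are multiples of $\sigma(1)$, so the hypotheses hold for all $t\in[-3,4]$ with $4B$ in place of $B$. In particular, $|A_t|\le4B$.

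Let $t_j=j\delta$ range over the at most $8/\delta$ grid points in $[-3,4]$, and put $\psi_j=\psi((\Phi-t_j)/\delta)$. Then $\sum_j\psi_j\le1$, with equality where $\rho\le1$. Where $\rho>1$ we have $|R|\le1+\rho\le2\rho$. So \eqref{eq:barrier} gives
\begin{equation}\label{eq:split}
\|R\|_\mu^2\le6\tau_0+\sum_j\E_\mu[\psi_jR^2].
\end{equation}

Where $\psi_j\ne0$, the numbers $R$ and $f-t_j$ lie in $[-6,6]$ and differ by at most $2\delta$. The map $r\mapsto r(r-A_{t_j}(x))$ is $16B$-Lipschitz on $[-6,6]$. By \eqref{eq:onesided},
\begin{equation}\label{eq:cell}
\psi_jR^2\le\psi_j\,(\eps+32B\delta)+\psi_jRA_{t_j}.
\end{equation}
The Cauchy--Schwarz inequality gives $\int\sqrt{\tau(a)}\,d|\nu_{t_j}|\le4B\sqrt{\tau_0}$. Integrating Lemma~\ref{lem:local} against $|\nu_{t_j}|$ therefore yields
\[
\ip R{\psi_jA_{t_j}}\le CB\bigl(\sqrt{\tau_0}+\tau_0\delta^{-2}\bigr)\le CB\delta^2 .
\]
Insert this and \eqref{eq:cell} into \eqref{eq:split}. There are at most $8/\delta$ terms, so $\|R\|_\mu^2\le\eps+CB\delta$.
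\end{proof}

\section{Proof of Theorem~\ref{thm:depth}}\label{sec:depth}

\subsection{Proof strategy}

The sign of $A_t(x)$ compares $f(x)$ with $t$. One further hidden layer can count the levels below $f(x)$, which gives (i) and (ii). For (iii) and (iv), formula \eqref{eq:fourier} reduces one-hidden-layer networks to plane waves. For the median, we average plane waves over random inputs so that they become nearly polynomials of low degree. We then use a theorem of Paturi \cite{Paturi}: there is $c_1>0$ such that every real polynomial within $1/3$ of the $\{0,1\}$-valued majority function on $\{\pm1\}^m$ has degree at least $c_1m$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:count}
Let $B\ge1$, let $m\ge1$ be an integer, and let $e:X\to[0,\infty]$. Suppose that for each $t\in[0,1]$ there are a function $A_t$ and a constant $c_t$ with
\[
\|A_t-c_t\|_{N,L}\le B,\qquad(f-t)(f-t-A_t)\le e\quad\text{on }X .
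\]
Then some ReLU network $F$ with $L+1$ hidden layers, and with width and weights polynomial in $d,N,B,m$, satisfies $|f-F|\le2\sqrt e+3/m$ on $X$.
\end{lemma}

\begin{proof}
Put $r=\max\{2\sqrt e,2/m\}$. Where $|f-t|\ge r$,
\[
\sign(f-t)A_t\ge|f-t|-\frac e{|f-t|}\ge\frac34|f-t|\ge\frac3{2m}.
\]
We replace $A_t$ by a finite sum using Maurey's sampling argument (see \cite{Barron}). Write $A_t-c_t=\int\sigma(a)\,d\nu$ with $\|\nu\|\le B$, and draw $n$ independent terms from $|\nu|/\|\nu\|$. The integral and its empirical version are both $B$-Lipschitz in the maximum norm. The cube has a $1/(8Bm)$-net with at most $(8Bm)^d$ points. By Hoeffding's inequality on this net, some draw with $n\le CdB^2m^2\log(8Bm)$ gives a finite sum $\tilde A_t$ with $|\tilde A_t-A_t|\le1/(2m)$.

Let $H(s)=\sigma(s)-\sigma(s-1)$ and
\[
F=\frac1m\sum_{j=1}^mH\bigl(m\tilde A_{j/m}\bigr).
\]
Each term of the sum lies in $[0,1]$. It equals $1$ if $j/m\le f-r$ and $0$ if $j/m\ge f+r$. Hence $|f-F|\le r+1/m$. The network $F$ has width at most $mnN+d+2m$. Truncating each $c_t$ to $[-B-1,B+1]$ does not change $F$, so its weights are polynomially bounded as well.
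\end{proof}

\begin{lemma}\label{lem:gadget}
There is an odd integer $Q$ with the following property. If $m$ and $d\ge3Qm$ are odd, there are random vectors $Y(s)\in[0,1]^d$, indexed by $s\in\{\pm1\}^m$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\med Y(s)\in[0.9,1]$ if $\sum_js_j>0$, and $\med Y(s)\in[0.45,0.55]$ otherwise;
\item for each $w\in\R^d$, the expansion $\E e^{iw\cdot Y(s)}=\sum_{S}\beta_S\prod_{j\in S}s_j$ satisfies $\sum_S2^{|S|}|\beta_S|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_+$ be a uniformly random permutation of $(0,1,1)$, and $V_-$ one of $(\frac12,\frac12,1)$. A \emph{triple of type $\pm$} is $0.9V_\pm+0.1U$, where $U$ is independent and uniform on $[0,1]^3$. Let $\chi_\pm$ be its characteristic function, and let $\kappa$ be the modulus of the characteristic function of $0.1U$. For an absolute constant $c>0$,
\[
|\chi_\pm(w)|\le\kappa(w)\le1-c\min\{1,|w|^2\}.
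\]
The two types have the same mean, so $\epsilon(w):=|\chi_+(w)-\chi_-(w)|\le C\min\{1,|w|^2\}$. Fix an odd $Q$ such that $\kappa+\epsilon/Q\le1$ on $\R^3$.

A \emph{group of sign $s\in\{\pm1\}$} consists of $Q$ triples. One position, chosen uniformly, receives type $s$. The remaining positions, in order, receive alternating types $+,-,\dots,+,-$. Given the types, the triples are independent. At $(w_1,\dots,w_Q)$, the characteristic function of the group has the form $\alpha+s\beta$, where
\[
|\alpha|\le\prod_i\kappa(w_i),\qquad|\beta|\le\frac1{2Q}\sum_i\epsilon(w_i)\prod_{l\ne i}\kappa(w_l).
\]
Hence $|\alpha|+2|\beta|\le\prod_i\bigl(\kappa(w_i)+\epsilon(w_i)/Q\bigr)\le1$.

Let $Y(s)$ consist of $m$ independent groups of signs $s_1,\dots,s_m$, padded with equally many zeros and ones. Its characteristic function is a unimodular constant times $\prod_j(\alpha_j+s_j\beta_j)$, which proves (b).

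The padding does not affect the median. Suppose $P$ of the $M=Qm$ triples have type $+$. Then $P>M/2$ exactly when $\sum_js_j>0$. Among the $3M$ coordinates of the vectors $V_\pm$, there are $M+P$ ones and $P$ zeros. Their median is thus $1$ if $P>M/2$ and $\frac12$ otherwise. This proves (a).
\end{proof}

\subsection{Main argument}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
(i) A network $A$ with $L$ hidden layers, width $N$ and weights bounded by $M\ge1$ has $\|A\|_{N,L}\le((d+N+1)M)^{L+1}$. So \eqref{eq:trivial} and Corollary~\ref{cor:iff} give $\mathsf N_L\subseteq\mathsf G_L$. For the second inclusion, combine Corollary~\ref{cor:iff} with Lemma~\ref{lem:count}, taking $e\equiv\eps^2/16$ and $m=\lceil6/\eps\rceil$.

\medskip
(ii) The choice $A(x,y)=-2y$ shows that $K_\mu(f,\lambda)\le1+4\lambda\le5$. Choose $A$ within $1/(4m^2)$ of the infimum defining $K_\mu(f,\lambda)$. Then $\|A\|_{\mathrm{var}}\le6/\lambda$. Lemma~\ref{lem:count} applies with $A_t=A(\cdot,t)$, $e=e_A$ and $B=6\sqrt{d+2}/\lambda$. It gives
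\[
\|f-F\|_\mu\le2(\E_\mu e_A)^{1/2}+3/m\le2K_\mu(f,\lambda)^{1/2}+4/m .
\]

(iii) The median is in $\mathsf G_1$ by Proposition~\ref{prop:median} and Corollary~\ref{cor:iff}. For the lower bound we may assume that $d$ is odd, by setting the last coordinate to zero otherwise. Let $m$ be the largest odd integer with $3Qm\le d$. Suppose $|\med-A|\le1/20$ on $[0,1]^d$, and put $F(s)=\E A(Y(s))$.

By \eqref{eq:fourier} and Lemma~\ref{lem:gadget}(b), the multilinear coefficients of $F$ satisfy
\[
\sum_S2^{|S|}|\widehat F(S)|\le\|A\|_{1,1}.
\]
Discarding the terms of degree above $\log_2(20\|A\|_{1,1})$ leaves a polynomial $P$ with $|P-F|\le1/20$. By Lemma~\ref{lem:gadget}(a), $P$ is within $0.15$ of $0.95$ when $\sum_js_j>0$, and within $0.15$ of $0.5$ otherwise. Thus $(P-0.5)/0.45$ is within $1/3$ of the majority function. Paturi's theorem yields $\|A\|_{1,1}\ge2^{c_1m}/20$.

For a suitable $c>0$ and all large $d$, the convex set $\{A:\|A\|_{1,1}\le e^{cd}\}$ is therefore at uniform distance at least $1/20$ from the median. By the Hahn--Banach theorem, some signed measure $\nu$ with $\|\nu\|=1$ satisfies $\int(\med-A)\,d\nu\ge1/20$ for all $A$ in this set. Take $\mu=|\nu|$. The norm bound in (i) now shows that the median is not in $\mathsf N_1$.

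\medskip
(iv) On $[0,m]$ we have $\dist(s,2\mathbb Z)=\sigma(s)+2\sum_{j=1}^{m-1}(-1)^j\sigma(s-j)$, so $(f_d)\in\mathsf N_2$. Let $\mu$ be uniform on the points $(y,y')\in\{0,1\}^m\times\{0,1\}^m$, with a zero appended if $d$ is odd. On these points $f_d-\frac12=-\frac12(-1)^{y\cdot y'}$. The Hadamard matrix $((-1)^{y\cdot y'})$ has operator norm $2^{m/2}$, and every plane wave factors into a function of $y$ and a function of $y'$. By \eqref{eq:fourier},
\[
|\ip{f_d-\tfrac12}A|\le2^{-m/2-1}\|A\|_{1,1}.
\]
Integrating \eqref{eq:onesided} with $t=\frac12$ and $\eps=\frac18$ gives $\ip{f_d-\frac12}{A_{1/2}}\ge\frac18$. Hence $\Lambda_{1,1}(f_d,1/8)\ge2^{m/2-2}$, and $(f_d)\notin\mathsf G_1$ by Corollary~\ref{cor:iff}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Grade-wise training in its original form need not converge, even for $e^{x_1}$ and even with exact optimization. Carrying the input and the current output restores convergence. The efficiency of the repaired scheme is decided by one-sided approximation of the functions $f-t$. The scheme can be exponentially more efficient than a one-hidden-layer network. Yet under weight decay, whatever it guarantees for all distributions, or for all starts, is essentially matched by a polynomial-size network with one more hidden layer than a single grade.

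Several questions remain. We do not know the sharp exponents in Theorem~\ref{thm:main}, or whether a converse holds for exact training without weight decay. It is also open whether carrying the input alone suffices for convergence, whether Theorem~\ref{thm:plain} extends to deeper blocks, and whether the inclusions in Theorem~\ref{thm:depth}(i) are strict for $L\ge2$.

\end{document}
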